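\documentclass[preprint]{imsart}
\RequirePackage{amsthm,amsmath,amsfonts,amssymb,mathtools}
\RequirePackage[numbers]{natbib}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pts}{\operatorname{pts}}
\renewcommand{\epsilon}{\varepsilon}
\endlocaldefs

\begin{document}

\begin{frontmatter}
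\title{Which structural breaks does sliding window persistence see? A sharp identifiability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Identifiability from sliding window persistence}

\begin{abstract}
We ask whether the persistence diagrams of the sliding windows of a time series determine its law. Consider stationary Markov chains of order $m$ with a continuous positive transition density on an unknown convex body in $\R^d$, $d\ge2$, and windows of a fixed length $r\ge d+2$. We prove that the law of the sequence of degree-zero diagrams determines every such chain up to a rigid motion if and only if $m\le 2r-d-3$. Beyond this threshold, there is a dependent chain which the \v Cech and Vietoris-Rips diagrams of all degrees together cannot tell from independent noise. For chains with infinite memory, the state space is always determined, and two noncongruent transition kernels are separated by every sufficiently long window. Up to the threshold, we obtain a CUSUM test which is consistent against every break other than a rigid motion and which locates the break within $O(\log n)$ observations.
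\end{abstract}
\end{frontmatter}

\section{Introduction}
We determine which changes in the law of a multivariate time series are visible in the persistence diagrams of its sliding windows. Little background in topological data analysis is needed, because our positive results use only the diagram of degree zero. This is the list of edge lengths of a minimum spanning tree.

The question comes from Krebs and Rademacher \cite{KR}. Given a stationary series $(Y_t)_t$ in a convex body $M\subset\R^d$, they form the point clouds
\[
 \cX_t=(Y_{t-r+1},\ldots,Y_t)
\]
of a fixed size $r$ (their Example 3.3), and they test for a change in the mean of a feature of the resulting diagrams. In their Section 4 they leave open how such a change relates to the change in the data, and they suspect that very different breaks can have the same effect. A rigid motion of the whole series is clearly invisible. One may expect much more to be lost: a diagram of degree zero keeps $r-1$ numbers out of $dr$ coordinates, and it does not say which observations produced them. We show that for $r\ge d+2$ and Markov chains of order $m$ with positive transition densities, the law of the diagram sequence loses nothing else, as long as
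\begin{align}\label{E:Threshold}
 m\le 2r-d-3 .
\end{align}
We also show that this bound is exact.

There are three parts. The first is deterministic. We show that a generic point cloud can be led through a short sequence of arbitrarily small perturbations such that the unlabelled degree-zero diagrams and the sizes of the perturbations determine the cloud (Theorem~\ref{T:Survey}).

The second part contains the main result, Theorem~\ref{T:Main}. If a time series repeats itself approximately with period $r-1$, then its windows look at one slowly moving point cloud, and the first part applies. Such stretches are rare, but their probabilities can be read from the law of the diagrams. Under \eqref{E:Threshold} these probabilities determine the transition density. When \eqref{E:Threshold} fails, we construct a dependent chain whose diagrams in all degrees have exactly the law which they have for independent noise. So higher homology does not move the threshold. Theorem~\ref{T:Infinite} treats infinite memory.

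In the third part we construct a CUSUM test which is consistent against all breaks between noncongruent chains satisfying \eqref{E:Threshold}. It uses the joint law of arbitrarily many consecutive diagrams. This cannot be avoided, even for independent data (Example~\ref{X:Lags}).\\

Persistence of moving windows has been used to monitor time series by Gidea and Katz \cite{GK}, and topological change point procedures were proposed by Islambekov et al.\ \cite{IYG}, Zheng et al.\ \cite{ZMXX} and Nie and Yue \cite{NY}. The guarantees under the alternative in \cite{KR,NY} presuppose that the chosen topological features change.

Inverse problems for persistence are surveyed by Oudot and Solomon \cite{OS}. Beers et al.\ \cite{BHLLT}, building on Gortler et al.\ \cite{GTT}, prove that a generic point cloud is determined by its Vietoris-Rips diagrams of all degrees if its graph of critical edges is globally rigid. In degree zero this graph is a tree, so the criterion does not apply. Solomon et al.\ \cite{SWB} recover a finite metric space from the diagrams of labelled subsets of several sizes which cover all pairs of points; sliding windows have one size and cover few pairs. Bailey \cite{Bai} studies the local recovery of a configuration from two diagrams taken along a known flow.

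On the statistical side, Vishwanath et al.\ \cite{VFKS} and Fleckenstein and Hellmer \cite{FH} show that for a large independent sample with bounded density $f$, the thermodynamic limits of the expected persistent Betti numbers determine the law of $f(Y_0)$ and nothing more. For instance, they do not separate uniform distributions on convex bodies of equal volume. We know of no earlier nonparametric identifiability theorem for windows of fixed length, even for independent data.

Some of our tools are borrowed. Recovering a potential from its sums over periodic orbits is the idea of Liv\v sic \cite{Liv}; we prove the version that we need. Example~\ref{X:Lags} adapts a construction from multi-reference alignment \cite{BNR}. CUSUM statistics for vectors and for Hilbert space valued data are studied in \cite{AHHR,ARS}.\\

The following notation is used throughout. We fix $d\ge2$ and $r\ge d+2$, and we put
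\[
 q\coloneqq r-1\ge d+1 .
\]
A convex body is a compact convex set $M\subset\R^d$ with nonempty interior $M^\circ$. The Euclidean norm is $\|\cdot\|$ and the Lebesgue measure is $\lambda^d$. The group $G$ of rigid motions of $\R^d$, reflections included, acts on tuples and sequences entry by entry. Its Haar measure $dg$ is the product of $\lambda^d$ and the Haar probability on $O(d)$. Two objects are congruent if an element of $G$ maps one to the other. We write $xx'$ for the concatenation of two tuples and $x^N$ for $N$ concatenated copies of $x$.\\

Section~\ref{S:Rigidity} contains the deterministic results, Section~\ref{S:Ident} the identifiability theorems and Section~\ref{S:Test} the test. The longer proofs are collected in Section~\ref{S:Proofs}.

\section{Rigidity of point clouds under small perturbations}\label{S:Rigidity}

For a tuple $x$ of $k$ points in $\R^d$, let
\[
 \ell(x)=(\ell_1(x),\ldots,\ell_{k-1}(x))
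\]
be the edge lengths of a minimum spanning tree in ascending order, with zeros for repeated points. These are the finite death times in degree zero for the Vietoris-Rips filtration, and twice those for the \v Cech filtration. All birth times are zero, so we identify the diagram with $\ell(x)$. The map $\ell$ is continuous and $G$-invariant. By Kruskal's algorithm, $\ell_1(x)$ and $\ell_2(x)$ are the two smallest pairwise distances, counted with multiplicity.

A $q$-tuple is \emph{generic} if its pairwise distances are distinct and any $d+1$ of its entries are affinely independent.

\begin{theorem}\label{T:Survey}
Let $L=4q^3$. For every generic $q$-tuple $x$ and every $\delta>0$ there are $q$-tuples $x^{(0)},\ldots,x^{(L)}$ within distance $\delta$ of $x$, with $x^{(0)}=x^{(L)}=x$, which have the following property. If $q$-tuples $\wt x^{(0)},\ldots,\wt x^{(L)}$ satisfy
\begin{align}\label{E:Survey}
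 \ell(\wt x^{(\nu)})=\ell(x^{(\nu)})\quad\text{and}\quad
 \|\wt x^{(\nu)}_i-\wt x^{(\nu-1)}_i\|=\|x^{(\nu)}_i-x^{(\nu-1)}_i\|
\end{align}
for all $i$ and $\nu$ (with $\nu\ge1$ in the second equation), then there is a $g\in G$ with $\wt x^{(\nu)}=gx^{(\nu)}$ for all $\nu$.
\end{theorem}

The competitor $\wt x^{(0)}$ is not assumed to be generic, to be close to $x$, or to have the same spanning tree.

To use the theorem for windows, we have to recognize that an observation nearly repeats the one made $q$ steps earlier. Call a window $(z_0,\ldots,z_q)$ a \emph{return} if $2\|z_q-z_0\|$ is strictly smaller than each of its other pairwise distances. This is an open condition, and three consecutive diagrams decide it.

\begin{lemma}\label{L:Return}
Let $(y_t)_{t\in\Z}$ be a sequence in which different pairs of indices have different distances. Let $a_t$ and $b_t$ be the first two entries of $\ell(y_{t-q},\ldots,y_t)$. Then $(y_{t-q},\ldots,y_t)$ is a return if and only if
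\[
 2a_t<b_t,\qquad a_t<\min\{b_{t-1},b_{t+1}\},\qquad a_t\notin\{a_{t-1},a_{t+1}\}.
\]
\end{lemma}
\begin{proof}
For a return, $a_t=\|y_t-y_{t-q}\|<b_t/2$. This pair lies in neither neighboring window, which gives the third condition. The $q$ points shared with a neighboring window have mutual distances at least $b_t$. By the triangle inequality, the remaining point of that window is closer than $b_t/2$ to at most one of them. Hence $b_{t\pm1}\ge b_t/2>a_t$.

Conversely, assume the three conditions. If the closest pair of the window belonged to a neighboring window, then by the second condition it would also be the closest pair there, against the third. So its indices are $t-q$ and $t$, and the first condition says that the window is a return.
\end{proof}

\section{Identifiability of dependent data}\label{S:Ident}

We work with chains with complete connections, in the tradition of Doeblin and Fortet \cite{DF}.

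\begin{assumption}[Chains]\label{A:Chain}
The process $Y=(Y_t)_{t\in\Z}$ is stationary and takes values in a convex body $M$. The conditional density of $Y_0$ given the past is $p(\,\cdot\mid Y_{-1},Y_{-2},\ldots)$, where the \emph{kernel} $p\colon M^{\N_0}\to(0,\infty)$ is continuous in the product topology and integrates to one in its first argument.
\end{assumption}

We call such a process a \emph{chain}. It has \emph{order} $m$ if $p(y_0\mid y_{-1},\ldots)$ depends only on $y_0,\ldots,y_{-m}$. Order zero means independence. Further examples are the truncated nonlinear autoregressions with $p$ proportional to $\exp(-\|y_0-A(y_{-1},y_{-2},\ldots)\|^2)$ for a continuous map $A$.

\begin{remark}\label{R:Doeblin}
At each time, with probability $\lambda^d(M)\min p>0$, the new value can be drawn uniformly from $M$ regardless of the past. For a chain of order $m$, a run of $m$ such draws erases the past. This standard coupling shows that the kernel determines the law of the chain. It also shows that the conditional law of $(Y_s)_{s\ge t}$ given $(Y_s)_{s\le0}$ is within $C\kappa^t$ of the unconditional law in total variation, with $\kappa<1$, and that $Y$ is a Bernoulli shift with geometrically decaying approximation errors. In particular, the windows of a chain of finite order satisfy Assumption 3.2 of \cite{KR}.
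\end{remark}

The \emph{diagram process} of $Y$ is $Z=(Z_t)_{t\in\Z}$, where $Z_t=\ell(\cX_t)\in\R^q$. Primed symbols refer to a second chain $Y'$ on a convex body $M'\subset\R^d$. We call $Y$ and $Y'$ \emph{congruent} if $Y'$ has the law of $gY$ for some fixed $g\in G$. Congruent chains have diagram processes with the same law. Our main result says when the converse holds.

\begin{theorem}\label{T:Main}
Let $d\ge2$, $r\ge d+2$ and $m\ge0$.
\begin{itemize}
\item[(a)] If $m\le 2r-d-3$, then any two chains of order $m$ whose diagram processes have the same law are congruent.
\item[(b)] If $m\ge 2r-d-2$, then there is a chain of order $m$ on the unit ball which is not independent and has the following property. The \v Cech and Vietoris-Rips diagrams of all degrees of all its windows have the same joint law as those of an independent uniform sequence on the ball.
\end{itemize}
\end{theorem}

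Thus the window has to cover only about half of the memory. Windows of $d+2$ points already identify all chains of order at most $d+1$. In the range of (a), the law of the degree-zero process determines the law of the diagrams of every degree, for both filtrations and all window lengths.

For chains of arbitrary memory, let $\var_k(p)$ be the largest difference between the values of $\log p$ at two sequences which agree in $y_0,\ldots,y_{-k}$. By uniform continuity, $\var_k(p)\to0$. If $gM=M'$, we consider the relative entropy rate
\[
 H(g)=\E\Big[\log\frac{p(Y_0\mid Y_{-1},Y_{-2},\ldots)}{p'(gY_0\mid gY_{-1},gY_{-2},\ldots)}\Big]\ge0 .
\]
Since $Y$ has full support and the kernels are continuous, $H(g)=0$ if and only if $p=p'\circ g$. If this holds for some $g$, the kernels are called congruent.

\begin{theorem}\label{T:Infinite}
Let $Y$ and $Y'$ be any two chains. If their diagram processes have the same law for one window length $r\ge d+2$, then there is a $g\in G$ with $gM=M'$ and
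\[
 H(g)\le\frac1{r-1}\sum_{k=0}^{r-2}\big(\var_k(p)+\var_k(p')\big).
\]
If the kernels are not congruent, then the diagram processes have different laws for all sufficiently large $r$.
\end{theorem}

Both theorems concern the law of the whole process $Z$. The marginal law of $Z_t$, which is the subject of the hypotheses in \cite{KR}, is not enough. Neither is any fixed number of lags.

\begin{example}\label{X:Lags}
Let $M$ be the unit ball and $n\ge2$. Write $\zeta\in\mathbb C$ for the first two coordinates of $y\in M$, and consider independent sequences with the densities
\[
 f_\pm(y)=\lambda^d(M)^{-1}\big(1+\tfrac13\operatorname{Re}\zeta\pm\tfrac13\operatorname{Re}\zeta^n\big).
\]
They are not congruent. Indeed, a congruence would be linear and would match the homogeneous parts. It would thus fix the first unit vector, where $f_+\neq f_-$.

Now expand $\prod_{t=1}^nf_\pm(y_t)$ in the factors $\zeta_t,\bar\zeta_t,\zeta_t^n,\bar\zeta_t^n$ and average over a common rotation of the $\zeta$-plane. A term with an odd number of $n$th powers has a total frequency of modulus at least $n-(n-1)$, so it averages to zero. The other terms do not depend on the sign. Hence all $G$-invariant statistics of $n$ consecutive observations have the same law under $f_+$ and $f_-$.
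\end{example}

\section{Testing for structural breaks}\label{S:Test}

Let $Y$ and $Y'$ be chains of order $m$ on a common probability space, with arbitrary dependence between them. Let $\theta\in(0,1)$ and $v^*=\lfloor n\theta\rfloor$. The data follow $Y$ up to time $v^*$ and $Y'$ afterwards. We observe only the degree-zero diagrams $\bar Z_1,\ldots,\bar Z_n$ of the windows of this spliced series, and we test
\[
 H_0\colon\ Y\text{ and }Y'\text{ are congruent}\qquad\text{against}\qquad H_1\colon\ \text{they are not}.
\]

Choose measurable functions $f_j\colon(\R^q)^j\to[-1,1]$, $j\ge1$, such that the numbers $\E f_j(Z_1,\ldots,Z_j)$ determine the law of a stationary process $Z$. For instance, enumerate the sines and cosines of all linear forms with finitely many rational coefficients in such a way that the $j$th involves at most the first $j$ arguments. Define square summable sequences
\[
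 \xi_t=\big(2^{-j}f_j(\bar Z_t,\ldots,\bar Z_{t+j-1})\big)_{j\ge1},\qquad 1\le t\le n,
\]
where coordinates with $t+j-1>n$ are set to zero. With the Hilbert norm, put
\[
 S_v=\frac1{\sqrt n}\Big(\sum_{t=1}^v\xi_t-\frac vn\sum_{t=1}^n\xi_t\Big),\qquad
 \Lambda_n=\max_{1\le v\le n}\|S_v\|,
\]
and let $n\wh\theta_n$ be any maximizer.

\begin{theorem}\label{T:Test}
Let $r\ge d+2$ and $m\le 2r-d-3$. The following statements hold almost surely. Under $H_0$, we have $\Lambda_n=O(\sqrt{\log n})$. Under $H_1$, the ratio $\Lambda_n/\sqrt n$ converges to a positive constant, and
\[
 \wh\theta_n-\theta=O(n^{-1}\log n).
\]
In particular, the test which rejects when $\Lambda_n>\log n$ makes only finitely many errors.
\end{theorem}

\begin{remark}\label{R:NoTest}
The bound on $m$ is necessary. Let $Y$ be independent and uniform on the ball, and let $Y'$ be the chain from Theorem~\ref{T:Main}(b), independent of $Y$. The proof of that theorem shows that the diagrams of the spliced series have the same joint law as without a break. So the power of every test based on these diagrams equals its rejection probability under independent uniform data, for each $n$.
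\end{remark}

Our proofs use rare events and give no practical lower bound on the limit of $\Lambda_n/\sqrt n$. They also leave open the windows with $r\le d+1$ and the diagrams of one single degree $k\ge1$.

\section{Technical details}\label{S:Proofs}

\subsection{Rigidity of point clouds}

\begin{proof}[Proof of Theorem~\ref{T:Survey}]
The proof has three steps.

\emph{Step 1. The construction.} Let $T$ be the minimum spanning tree of $x$. For an edge $\{i,j\}$ of $T$ and small $\alpha,\beta>0$, the \emph{slide} $(i,j;\alpha,\beta)$ consists of two moves. First entry $i$ moves straight towards entry $j$ by the distance $\alpha$. Then entry $j$ moves straight away from entry $i$ by the distance $\beta$. This slide is undone by $(j,i;\beta,\alpha)$. Fix a small $\eta>0$. The slides $(i,j;2\eta,\eta)$ and $(j,i;\eta,\eta)$ together move $i$ by $\eta$ towards $j$ and leave $j$ in place. We call this \emph{pulling $i$ towards $j$}.

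For each unordered pair of indices, with tree path $i_0,i_1,\ldots,i_k$, do the following. Pull $i_{k-1}$ towards $i_k$, then $i_{k-2}$ towards $i_{k-1}$, and so on until $i_1$ has been pulled towards $i_2$. (If $k=1$, nothing is pulled.) Next perform the slide $(i_0,i_1;\eta,\eta)$. Finally undo all these slides in reverse order. This takes at most $8q$ moves per pair, hence at most $L$ moves in total. Let $x^{(0)},\ldots,x^{(L)}$ be the successive tuples, padded with copies of $x$.

No distance ever changes by more than $2L\eta$. We take $\eta$ so small that all $x^{(\nu)}$ are within $\delta$ of $x$ and have their distances in the same order as $x$. We also require $2L\eta<\tau/2$, where $\tau$ is the smallest gap between the numbers $0,\ell_1(x),\ldots,\ell_{q-1}(x)$.

\emph{Step 2. A competitor performs the same slides.} Assume \eqref{E:Survey}. Join the entries of $\wt x^{(0)}$ whose distance is at most a growing threshold. When the threshold reaches $\ell_k(x)$, exactly two components merge; call their index sets $A_k$ and $B_k$. By \eqref{E:Survey}, the distances in $\wt x^{(\nu)}$ differ from those in $\wt x^{(0)}$ by less than $\tau/2$. So $\wt x^{(\nu)}$ and $\wt x^{(0)}$ have the same components at the thresholds $\ell_k(x)\pm\tau/2$. It follows that
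\begin{align}\label{E:Cut}
 \ell_k(\wt x^{(\nu)})=\min_{a\in A_k,\,b\in B_k}\|\wt x^{(\nu)}_a-\wt x^{(\nu)}_b\|\qquad\text{for all }\nu .
\end{align}

Consider a slide $(i,j;\alpha,\beta)$ along the $k$th shortest edge of $T$, whose current length is $D$. Let $u,v,w$ be the tuples of the competitor before, between and after the two moves. From $u$ to $v$ only entry $i$ changes, by the distance $\alpha$. From $v$ to $w$ only entry $j$ changes, by the distance $\beta$. Moreover,
\[
 \ell_k(u)=D,\qquad\ell_k(v)=D-\alpha,\qquad\ell_k(w)=D-\alpha+\beta .
\]
Let the pair $\{a,b\}$ attain the minimum in \eqref{E:Cut} for $v$. By \eqref{E:Cut}, its distance is larger by at least $\alpha$ in $u$, and by at least $\beta$ in $w$. So the pair contains both $i$ and $j$, and the triangle inequality is an equality for both moves. Therefore
\begin{align}\label{E:Slide}
 \|u_i-u_j\|=D,\quad v_i=u_i+\frac\alpha D(u_j-u_i),\quad w_j=v_j+\frac\beta{D-\alpha}(v_j-v_i).
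\end{align}
The true tuples obey the same formulas. By induction, each entry of $\wt x^{(\nu)}$ is an affine combination of the entries of $\wt x^{(0)}$, with the same coefficients that express the corresponding entry of $x^{(\nu)}$ through $x$.

\emph{Step 3. All distances agree.} We show by induction on the length $k$ of the tree path $i_0,\ldots,i_k$ that the entries $i_0$ and $i_k$ have the same distance in $\wt x^{(0)}$ as in $x$. Just before the slide $(i_0,i_1;\eta,\eta)$, entry $i_0$ is at its original place and entry $i_1$ is at $\sum_{a=1}^kc_ax_{i_a}$, where $\sum_ac_a=1$ and $c_k>0$. We have the identity
\[
 \Big\|x_{i_0}-\sum_{a=1}^kc_ax_{i_a}\Big\|^2
 =\sum_{a=1}^kc_a\|x_{i_0}-x_{i_a}\|^2-\sum_{1\le a<b\le k}c_ac_b\|x_{i_a}-x_{i_b}\|^2 ,
\]
and the same identity for $\wt x^{(0)}$. The left-hand sides agree by \eqref{E:Slide}. On the right, all pairs except $\{i_0,i_k\}$ have shorter tree paths. This completes the induction.

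Hence $\wt x^{(0)}=gx$ for some $g\in G$. Since $g$ preserves affine combinations, Step 2 gives $\wt x^{(\nu)}=gx^{(\nu)}$ for all $\nu$.
\end{proof}

\subsection{Trajectories whose likelihood can be read from the diagrams}
In this subsection and the next, $Y$ and $Y'$ are chains whose diagram processes have the same law. The density of $(Y_1,\ldots,Y_n)$ is
\begin{align}\label{E:Density}
 p_n(y)=\E\prod_{t=1}^np(y_t\mid y_{t-1},\ldots,y_1,Y_0,Y_{-1},\ldots),\qquad y\in M^n .
\end{align}
It is continuous and positive on $M^n$, and we extend it by zero. For $y\in(\R^d)^n$ put
\[
 F(y)=\int_Gp_n(gy)\,dg .
\]
The function $F$ is $G$-invariant. It is continuous by dominated convergence, because almost no $g$ sends an entry of $y$ to $\partial M$. For a $G$-invariant Borel set $A$, integrating first over the position of $y_1$ and then averaging over $O(d)$ gives
\begin{align}\label{E:Disintegration}
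 \p\big((Y_1,\ldots,Y_n)\in A\big)=\int_{\{z\in(\R^d)^{n-1}:\,(0,z)\in A\}}F(0,z)\,dz .
\end{align}

We say that $\wt y\in(\R^d)^n$ \emph{imitates} $y$ if, whenever $(y_{t-q},\ldots,y_t)$ is a return,
\[
 \ell(\wt y_{t-q},\ldots,\wt y_t)=\ell(y_{t-q},\ldots,y_t)\quad\text{and}\quad\|\wt y_t-\wt y_{t-q}\|=\|y_t-y_{t-q}\| .
\]

\begin{lemma}\label{L:Average}
If every imitation of $y$ in $M^n\cup(M')^n$ is congruent to $y$, then $F(y)=F'(y)$.
\end{lemma}
\begin{proof}
Suppose that $F(y)>F'(y)$; the other case is symmetric. Then $U=\{F>F'\}$ is an open $G$-invariant set which contains $y$. Let $E_\epsilon$ be the set of all $\wt y$ such that, at every time at which $y$ has a return, $\wt y$ has a return too and the two values of $\ell$ differ by less than $\epsilon$. This set is open and $G$-invariant, and it contains $y$. By Lemma~\ref{L:Return}, membership in $E_\epsilon$ is almost surely a function of the diagram process, the same function for both chains. So $E_\epsilon$ has the same probability under both.

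In a return, $\ell_1$ is the distance between the first and the last entry. Therefore every limit of points of $E_\epsilon$ as $\epsilon\to0$ imitates $y$. By compactness and the hypothesis, $E_\epsilon\cap(M^n\cup(M')^n)\subset U$ for small $\epsilon$. Then $A=E_\epsilon\cap U$ has the same probability under both chains. But $A$ is open, nonempty and $G$-invariant, and $F>F'$ on $A$. This contradicts \eqref{E:Disintegration}.
\end{proof}

We now describe a large family of trajectories on which $F=F'$.

A \emph{state} is a generic $q$-tuple with entries in $M^\circ$. A \emph{link} is a tuple $e=(z_0,\ldots,z_s)$ with $q\le s\le 2q-d-1$ such that
\[
 e^-=(z_0,\ldots,z_{q-1})\quad\text{and}\quad e^+=(z_{s-q+1},\ldots,z_s)
\]
are states. We view $e$ as an arrow from $e^-$ to $e^+$. The upper bound on $s$ means that both states contain the $d$ entries $z_{q-d},\ldots,z_{q-1}$. Let $\sigma_e$ be the reflection in the hyperplane through these entries. A link is \emph{short} if $s=q$ and it is a return; otherwise it is \emph{long}. For every state, the \emph{rotation} $(z_0,\ldots,z_{q-1},z_0)$ is a short link.

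A \emph{walk} is a sequence $\gamma=(e_1,\ldots,e_k)$ of links with $e_j^+=e_{j+1}^-$. It is closed if $e_k^+=e_1^-$, and short if all its links are short. Let $\pts\gamma$ be the set of all entries of its states. We call $\gamma$ \emph{admissible} if each long link $e$ in it is immediately preceded by a short walk $\gamma^-$ and immediately followed by a short walk $\gamma^+$ such that
\begin{align}\label{E:Guard}
 \pts\gamma^-\cup\sigma_e(\pts\gamma^+)\ \text{ has no congruent copy inside }M .
\end{align}
Concatenations of admissible walks are admissible, and so are their images under symmetries of $M$.

Put $N=2L+2$. The \emph{word} of a link, the word of a walk and the \emph{trajectory} of a walk are
\[
 [e]=(z_q,\ldots,z_s)(e^+)^N,\qquad[\gamma]=[e_1]\cdots[e_k],\qquad y(\gamma)=(e_1^-)^N[\gamma].
\]
So the trajectory pauses at each state by repeating it $N$ times, and it passes from one pause to the next along a link.

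\begin{lemma}\label{L:Walk}
We have $F(y(\gamma))=F'(y(\gamma))$ for every short walk $\gamma$. If $M=M'$, this holds for every admissible walk.
\end{lemma}
\begin{proof}
In $y(\gamma)$, replace each pause $x^N$ by
\[
 x^{(0)}x^{(0)}x^{(1)}x^{(1)}\cdots x^{(L)}x^{(L)}
\]
with the tuples from Theorem~\ref{T:Survey}. The new sequence $y$ tends to $y(\gamma)$ as $\delta\to0$. By continuity of $F$ and $F'$, it suffices to verify the hypothesis of Lemma~\ref{L:Average} for small $\delta$.

Let $\wt y\in M^n\cup(M')^n$ imitate $y$. For small $\delta$, all windows of $y$ inside a pause are returns. Hence on this pause $\wt y$ has the form $\wt x^{(0)}\wt x^{(0)}\cdots\wt x^{(L)}\wt x^{(L)}$, and the second equation in \eqref{E:Survey} holds. A window inside $\wt x^{(\nu)}\wt x^{(\nu)}$ has the diagram $(0,\ell(\wt x^{(\nu)}))$, so the first equation holds as well. By Theorem~\ref{T:Survey}, on the $j$th pause we have $\wt y=g_jy$ for some $g_j\in G$, where $0\le j\le k$.

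Let $e=e_j$. It occurs in $y$ as a block which begins with the last $q$ entries of pause $j-1$ and ends just before pause $j$. Pause $j$ begins with an exact repetition of $e^+$. The windows in this repetition are returns, so $\wt y$ repeats itself there too. Thus $\wt y=g_{j-1}y$ on the part $e^-$ of the block, and $\wt y=g_jy$ on the part $e^+$. These parts cover the block. The motion $h=g_{j-1}^{-1}g_j$ fixes their common entries, so it is the identity or $\sigma_e$.

If $e$ is short, it is a return, and so $\|hz_q-z_0\|=\|z_q-z_0\|$. For $h=\sigma_e$ this would put $z_0$ or $z_q$ on the mirror of $\sigma_e$, against the genericity of $e^-$ and $e^+$. Hence $g_j$ is constant along short walks. If $e$ is long and $h=\sigma_e$, it follows that the entries of $\wt y$ contain $g_{j-1}(\pts\gamma^-\cup\sigma_e(\pts\gamma^+))$. They lie in $M=M'$, so this contradicts \eqref{E:Guard}. Therefore all $g_j$ coincide, and $\wt y$ is congruent to $y$.
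\end{proof}

We will use two elementary facts several times. First, let finite sets $A_k\subset A$ become dense in a compact set $A$, and let $g_kA_k$ lie in a fixed convex body. Then a subsequence of $(g_k)_k$ converges to a motion which maps $A$ into that body. Second, nested convex bodies of equal volume coincide.

\begin{lemma}\label{L:Connect}
\begin{itemize}
\item[(a)] If $(z,w)$ and $(z',w)$ are states with $w\in(M^\circ)^{q-1}$, then there are points $z=z^{(0)},\ldots,z^{(k)}=z'$ such that all $(z^{(i-1)},w,z^{(i)})$ are short links.
\item[(b)] Any state can be reached from any state by a short walk. The walk can be chosen such that its points are $\delta$-dense in $M$, for any given $\delta>0$.
\item[(c)] If $e$ is a long link with $\sigma_eM\neq M$, then there is a closed admissible walk which consists of one copy of $e$ and of short links.
\end{itemize}
\end{lemma}
\begin{proof}
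(a) As $d\ge2$, some path in $M^\circ$ joins $z$ to $z'$ and avoids the entries of $w$. Choose closely spaced points on it. The points which do not complete $w$ to a generic tuple lie in finitely many spheres and hyperplanes, so a small perturbation avoids them.

(b) By (a) and rotations, we can pass between any two states which differ in one entry. Given states $x$ and $x'$, almost every $x''\in(M^\circ)^q$ has the property that replacing the entries of $x$, or of $x'$, one by one by those of $x''$ produces only states. This gives a short walk from $x$ to $x'$. States are dense in $M^q$, and we can make detours through finitely many of them.

(c) Take closed short walks $\gamma^\pm$ at $e^\pm$ with $\delta$-dense points. If \eqref{E:Guard} failed for arbitrarily small $\delta$, some $g$ would map $M\cup\sigma_eM$ into $M$. Then $gM=M=g\sigma_eM$, a contradiction. So $\gamma^-,e,\gamma^+$ form an admissible walk for small $\delta$, and we close it by (b).
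\end{proof}

\subsection{Periodic sums and identifiability}
For $z\in M^n$, extended periodically to $\Z$, put
\[
 \Phi(z)=\sum_{t=1}^n\log p(z_t\mid z_{t-1},z_{t-2},\ldots).
\]

\begin{proposition}\label{P:Periodic}
There is a $g\in G$ with $gM=M'$ such that $\Phi([\gamma])=\Phi'(g[\gamma])$ for every closed admissible walk $\gamma$. Moreover, $\Phi(x)=\Phi'(gx)$ for all $x\in M^q$.
\end{proposition}
\begin{proof}
\emph{Step 1. The state spaces.} For a short walk $\gamma$ we have $F(y(\gamma))>0$, because $\pts\gamma\subset M^\circ$. By Lemma~\ref{L:Walk}, $F'(y(\gamma))>0$, so $\pts\gamma$ has a congruent copy in $M'$. Letting $\pts\gamma$ become dense, we find that $M$ has a congruent copy in $M'$. The same holds with the roles exchanged, so $M$ and $M'$ are congruent. After moving $Y'$ we may assume $M=M'$. Let $K=\{g\in G:gM=M\}$, which is a compact group.

\emph{Step 2. Exponential rates.} Let $\gamma_1,\ldots,\gamma_k$ be closed admissible walks, not necessarily distinct. We claim that
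\begin{align}\label{E:Max}
 \max_{g\in K}\sum_{i=1}^k\Phi(g[\gamma_i])=\max_{g\in K}\sum_{i=1}^k\Phi'(g[\gamma_i]).
\end{align}
Fix $\delta>0$. Let $\omega_\nu$ be the walk which starts with a short walk with $\delta$-dense points and then runs $\nu$ times through $\gamma_1$, $\nu$ times through $\gamma_2$, and so on, with short connecting walks. All the short walks here are chosen independently of $\nu$. The walk $\omega_\nu$ is admissible. The set $G_\delta=\{g:g\pts\omega_\nu\subset M\}$ does not depend on $\nu\ge1$, and it is a compact neighborhood of $K$ in $G$. Since $\log p$ is bounded and $\var_j(p)\to0$, formula \eqref{E:Density} gives
\[
 F(y(\omega_\nu))=\int_{G_\delta}\exp\Big(\nu\sum_{i=1}^k\Phi(g[\gamma_i])+o(\nu)\Big)\,dg\qquad(\nu\to\infty),
\]
with an error which is uniform in $g$. The same holds for $F'$. We bound the first integral from below on a small neighborhood of a point of $K$, and the second from above by the maximum of its integrand times the measure of $G_\delta$. By Lemma~\ref{L:Walk} the integrals are equal, so
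\[
 \max_{g\in K}\sum_i\Phi(g[\gamma_i])\le\max_{g\in G_\delta}\sum_i\Phi'(g[\gamma_i]).
\]
As $\delta\to0$, a subsequence of maximizers on the right converges to a point of $K$. This proves one inequality in \eqref{E:Max}, and the other is symmetric.

\emph{Step 3. One motion for all walks.} Equip $\{1,\ldots,k\}\times K$ with the product $\mu_0$ of counting measure and Haar measure, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu_0)$. Define continuous functions
\[
 f(i,h)=\Phi(h[\gamma_i]),\qquad f_g(i,h)=f(i,gh)\quad(g\in K),
\]
and define $f'$ and $f'_g$ likewise. Applying \eqref{E:Max} to lists made of the walks $h\gamma_i$, we obtain $\max_g\int f_g\,d\mu=\max_g\int f'_g\,d\mu$ whenever $\mu$ is a finite sum of unit point masses. Positive multiples of such measures are weakly dense among the finite positive measures, and the families $(f_g)_g$, $(f'_g)_g$ are equicontinuous. Hence
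\begin{align}\label{E:Support}
 \max_{g\in K}\langle f_g,a\rangle=\max_{g\in K}\langle f'_g,a\rangle
\end{align}
for all continuous $a\ge0$. For $a=1$ neither inner product depends on $g$. We may therefore add constants to $a$, and \eqref{E:Support} holds for all continuous $a$.

Take $a=f$ and $a=f'$. By the Cauchy-Schwarz inequality and $\langle f'_g,f\rangle=\langle f_{g^{-1}},f'\rangle$, we get
\[
 \langle f,f\rangle=\max_{g\in K}\langle f'_g,f\rangle=\langle f',f'\rangle .
\]
So a maximizer satisfies $f'_g=f$ in $L^2(\mu_0)$, and then everywhere by continuity. In particular, $\Phi'(g[\gamma_i])=\Phi([\gamma_i])$ for $i\le k$. The closed sets $\{g\in K:\Phi'(g[\gamma])=\Phi([\gamma])\}$ thus have the finite intersection property, and some $g$ belongs to all of them.

Finally, $q$ successive rotations of a state $x$ form a closed short walk with the word $x^{1+Nq}$. So $\Phi(x)=\Phi'(gx)$ for all states, and by continuity on all of $M^q$.
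\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Infinite}]
The $t$th term of $\Phi(Y_1,\ldots,Y_n)$ differs from $\log p(Y_t\mid Y_{t-1},\ldots)$, evaluated at the true past, by at most $\var_{t-1}(p)$. The same holds for $p'\circ g$. Taking expectations shows that
\begin{align}\label{E:Entropy}
 \Phi=\Phi'\circ g\ \text{ on }M^n\quad\Longrightarrow\quad
 H(g)\le\frac1n\sum_{k=0}^{n-1}\big(\var_k(p)+\var_k(p')\big).
\end{align}
With $n=q$ and Proposition~\ref{P:Periodic}, this is the first claim. Suppose that the laws agree for infinitely many $r$. Then the continuous function $H$ has infimum zero on the nonempty compact set $\{g:gM=M'\}$, so it vanishes somewhere and the kernels are congruent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}(a)]
After moving $Y'$, we may assume that Proposition~\ref{P:Periodic} holds with $g$ the identity. Call a continuous function $\psi\colon M^{s+1}\to\R$ a \emph{potential of span $s$} if
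\[
 \Phi(z)-\Phi'(z)=\sum_{t=1}^n\psi(z_{t-s},\ldots,z_t)
\]
for all $n$ and all periodically extended $z\in M^n$. Since $m\le2q-d-1$, the function $\log p-\log p'$ is a potential of span $2q-d-1$.

\emph{Step 1. Sums along links.} Let $\psi$ be a potential of span $s\le2q-d-1$. For a link $e$, let $\Psi(e)$ be the sum of $\psi$ over those blocks of $s+1$ consecutive entries of $(e^-)^N[e]$ which end in $[e]$. Since $Nq\ge s$, the sum of $\Psi$ over a closed walk $\gamma$ is $\Phi([\gamma])-\Phi'([\gamma])$. This vanishes if $\gamma$ is admissible.

Fix a base state, and let $u(x)$ be the sum of $\Psi$ along a short walk from it to $x$. By Lemma~\ref{L:Connect}(b), this is well defined for every state $x$. Together with Lemma~\ref{L:Connect}(c), we obtain
\begin{align}\label{E:Gradient}
 \Psi(e)=u(e^+)-u(e^-)
\end{align}
for all short links and for all long links with $\sigma_eM\neq M$. The latter condition holds whenever the mirror of $\sigma_e$ misses the centroid of $M$.

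\emph{Step 2. Reduction of the span.} Suppose that $s\ge q$, and consider links $e=(z_0,w,z_s)$ with exactly $s+1$ entries. In the sequence
\[
 (e^-)^N[e]=(e^-)^{N-1}\,e\,(e^+)^N,
\]
the variable $z_0$ occurs for the last time at the beginning of $e$, and $z_s$ occurs for the first time at its end. So $e$ is the only block of $s+1$ entries which involves both variables. Neither $u(e^-)$ nor $u(e^+)$ involves both. Taking a mixed difference in \eqref{E:Gradient} gives
\[
 \psi(z_0,w,z_s)-\psi(z_0',w,z_s)-\psi(z_0,w,z_s')+\psi(z_0',w,z_s')=0
\]
for almost all arguments, and by continuity for all. Fixing $z_0'$ and $z_s'$, we can write $\psi=\psi_1(z_0,w)+\psi_2(w,z_s)$ with continuous $\psi_1,\psi_2\colon M^s\to\R$. A shift of indices does not change a periodic sum, so $\psi_1+\psi_2$ is a potential of span $s-1$. Repeating Steps 1 and 2, we arrive at a potential of span $q-1$.

\emph{Step 3. Span $q-1$.} For this potential and a short link $e$,
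\[
 \Psi(e)=\psi(e^+)+N\big(\Phi(e^+)-\Phi'(e^+)\big)=\psi(e^+),
\]
by the last assertion of Proposition~\ref{P:Periodic}. Hence $u(e^-)=u(e^+)-\psi(e^+)$. A short link $(z,w,z')$ has the same target as the rotation $(z',w,z')$, so $u(z,w)=u(z',w)$. By Lemma~\ref{L:Connect}(a), $u$ does not depend on the first entry of a state; write $u(z,w)=v(w)$. The rotation which ends in a state $x$ now gives
\[
 \psi(x)=v(x_2,\ldots,x_q)-v(x_1,\ldots,x_{q-1}).
\]
For $n\ge q$ and almost every $z\in M^n$, all blocks of $q$ cyclically consecutive entries are states, and the periodic sum of $\psi$ telescopes. By continuity, $\Phi=\Phi'$ on $M^n$ for every $n\ge q$. Letting $n\to\infty$ in \eqref{E:Entropy} yields $p=p'$. By Remark~\ref{R:Doeblin}, the two chains have the same law.
\end{proof}

\subsection{An invisible dependence}
\begin{proof}[Proof of Theorem~\ref{T:Main}(b)]
It suffices to treat $m=2r-d-2=2q-d$. Let $M$ be the unit ball.

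\emph{Step 1. Nearly straight windows.} Call a tuple $z$ \emph{taut} if $\langle z_a-z_b,z_c-z_b\rangle<0$ for all $a<b<c$. Then $z_b$ lies in the ball with diameter $[z_a,z_c]$. So a set of indices with minimum $a$ and maximum $c$ enters the Vietoris-Rips filtration at $\|z_a-z_c\|$, and the \v Cech filtration at half this value. In every complex of either filtration, the maximal simplices are therefore intervals of indices. The last vertex of a component lies in only one maximal simplex, and it can be collapsed away unless it is isolated. Hence all components are contractible. Two consecutive vertices lie in the same component only if they are joined by an edge. Consequently, all diagrams of a taut tuple are determined by its consecutive distances.

\emph{Step 2. The chain.} Let $I=\{q-d+1,\ldots,q-1\}$. This set has $d-1\ge1$ elements and contains neither $0$ nor $m$. Let $V=\R^{d-1}\times\{0\}$. By perturbing ordered points on a line, we find a taut tuple $z^*=(z_0^*,\ldots,z_m^*)$ in $M^\circ\cap V$ such that $z^*_I=(z^*_i)_{i\in I}$ is a basis of $V$ and the $m$ consecutive distances are distinct. Choose disjoint open intervals $J_a\ni\|z^*_a-z^*_{a-1}\|$ for $1\le a\le m$.

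For $z\in M^{m+1}$, let $\pi(z)$ be the vector of all $\langle z_a,z_a\rangle$ and $\langle z_a,z_i\rangle$ with $0\le a\le m$ and $i\in I$. If $\pi(z)=\pi(z^*)$, then $z$ is an orthogonal image of $z^*$. Indeed, after an orthogonal map we have $z_I=z^*_I$. Then $z_a$ has the projection $z^*_a$ onto $V$ and the same norm as $z^*_a$. By compactness there is an $\epsilon>0$ such that every element of
\[
 A=\{z\in M^{m+1}:\|\pi(z)-\pi(z^*)\|<\epsilon\}
\]
is taut, has linearly independent $z_I$, and satisfies $\|z_a-z_{a-1}\|\in J_a$ for all $a$. Put
\[
 \chi(z)=c\,\big(\epsilon-\|\pi(z)-\pi(z^*)\|\big)_+\det(z_I,z_0)\det(z_I,z_m),
\]
with $c>0$ so small that $|\chi|\le1/2$. The function $\chi$ is continuous and vanishes outside $A$. It is nonzero when $z_0^*$ and $z_m^*$ are moved slightly off $V$.

Let $z\in A$. Reflecting any subset of its entries in the linear span of $z_I$ preserves $M$ and $\pi(z)$. If the subset contains exactly one of $z_0$ and $z_m$, the sign of $\chi$ is reversed. Hence $\int_M\chi\,dz_0=\int_M\chi\,dz_m=0$. It follows that
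\[
 p(z_m\mid z_{m-1},\ldots,z_0)=\frac{1+\chi(z_0,\ldots,z_m)}{\lambda^d(M)}
\]
is a kernel of order $m$ which leaves the uniform law on $M^m$ invariant. Its chain is not independent. With $\chi_t(y)=\chi(y_t,\ldots,y_{t+m})$, its density relative to the uniform law on $M^n$ is
\begin{align}\label{E:Telescope}
 \prod_{t=1}^{n-m}(1+\chi_t)=1+\sum_{t=1}^{n-m}\chi_t\prod_{1\le s<t}(1+\chi_s).
\end{align}

\emph{Step 3. Reflection of the future.} Fix $t$, and let $A_t$ be the set of $y\in M^n$ with $(y_t,\ldots,y_{t+m})\in A$. Define $R\colon A_t\to A_t$ by reflecting all $y_a$ with $a\ge t+q$ in the linear span of $(y_{t+i})_{i\in I}$. The mirror depends only on entries which are not moved. So $R$ is an involution which preserves Lebesgue measure, by Fubini's theorem.

We have $\chi_t\circ R=-\chi_t$. For $s\le t-m$, the function $\chi_s$ involves no moved entry. For $t-m<s<t$, it vanishes on $A_t$, because $\|y_{t+1}-y_t\|$ cannot lie in both $J_1$ and $J_{t-s+1}$. Thus $R$ reverses the sign of the $t$th summand in \eqref{E:Telescope}.

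On the other hand, $R$ preserves all diagrams of every window $(y_a,\ldots,y_{a+q})$. If $a<t$, the window is unchanged. If $a\ge t+q-d+1$, it is reflected as a whole, since its unmoved entries lie on the mirror. If $t\le a\le t+q-d$, it is contained in $(y_t,\ldots,y_{t+m})$. In this case it is taut before and after applying $R$. Its consecutive distances do not change, because $y_{t+q-1}$ lies on the mirror. So Step 1 applies.

Therefore each summand in \eqref{E:Telescope} integrates to zero against every bounded measurable function of the diagrams. As $n$ is arbitrary, (b) follows. For the spliced series in Remark~\ref{R:NoTest}, the density is \eqref{E:Telescope} with all indices $s,t$ restricted to values greater than $v^*$, and the same argument applies.
\end{proof}

\subsection{Consistency of the test}
\begin{proof}[Proof of Theorem~\ref{T:Test}]
The positive constants $c,C$ below do not depend on $n$, $j$, $v$ or $I$. Put $\mu=(2^{-j}\E f_j(Z_1,\ldots,Z_j))_j$, define $\mu'$ likewise, and let $\Delta=\mu-\mu'$. By Theorem~\ref{T:Main}(a), $\Delta=0$ if and only if $H_0$ holds.

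\emph{Step 1. Concentration.} Fix $j$ and a nonempty interval $I\subset\{1,\ldots,n\}$. Let $h_t$ be the centered version of $f_j(Z_t,\ldots,Z_{t+j-1})$. It is a function of $Y_{t-q},\ldots,Y_{t+j-1}$. Consider the martingale $\E[\sum_{t\in I}h_t\mid\cF_s]$, where $\cF_s=\sigma(Y_a:a\le s)$, from $s=\min I-q-1$ to $s=\max I+j-1$. It has at most $Cj|I|$ increments. By the total variation bound in Remark~\ref{R:Doeblin}, its initial value is bounded by $C$. Each increment is bounded by $Cj$: at most $j+q$ of the $h_t$ involve $Y_s$, the earlier ones contribute nothing, and the later ones contribute a geometric series. Theorem~\ref{T:Azuma} gives, for $n\ge2$,
\[
 \p\Big(\Big|\sum_{t\in I}h_t\Big|>Cj^{3/2}\sqrt{|I|\log n}\Big)\le2n^{-5}.
\]
The same holds for $Y'$. We take a union bound over all $I$ and $j\le n$ and apply the Borel-Cantelli lemma.

In coordinate $j$ of $\xi_t$, the splicing and the truncation affect at most $2j+q$ values of $t$. This also covers the coordinates $j>n$. Put $\mu_t=\mu$ for $t\le v^*$ and $\mu_t=\mu'$ otherwise. Summing over $j$ with the weights $2^{-j}$, we find that almost surely, for all large $n$ and all intervals $I$,
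\begin{align}\label{E:Conc}
 \Big\|\sum_{t\in I}(\xi_t-\mu_t)\Big\|\le C\sqrt{|I|\log n}.
\end{align}

\emph{Step 2. The CUSUM process.} Write
\[
 \sqrt n\,S_v=\beta_v\Delta+\cE_v,\qquad\beta_v=\frac{\min\{v,v^*\}\,(n-\max\{v,v^*\})}n .
\]
By \eqref{E:Conc}, we have $\|\cE_v\|\le C\sqrt{n\log n}$ and $\|\cE_v-\cE_{v^*}\|\le C\sqrt{|v-v^*|\log n}$. The first bound gives
\[
 \Lambda_n=\sqrt n\,\theta(1-\theta)\|\Delta\|+O(\sqrt{\log n}),
\]
which proves both statements about $\Lambda_n$.

Let $\Delta\neq0$. Uniformly in $v$, we have $\beta_{v^*}-\beta_v\ge c|v-v^*|$ and $\sqrt n\,(S_{v^*}+S_v)=(\beta_{v^*}+\beta_v)(\Delta+o(1))$. Hence, for large $n$,
\begin{align*}
 n\big(\|S_{v^*}\|^2-\|S_v\|^2\big)&=n\,\langle S_{v^*}-S_v,S_{v^*}+S_v\rangle\\
 &\ge(\beta_{v^*}+\beta_v)\Big(c|v-v^*|-C\sqrt{|v-v^*|\log n}\Big).
\end{align*}
The right-hand side is positive once $|v-v^*|>(C/c)^2\log n$. So every maximizer lies within $O(\log n)$ of $v^*$.
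\end{proof}

\appendix
\section{External results}

\begin{theorem}[Azuma \cite{Azu}]\label{T:Azuma}
Let $(X_i)_{0\le i\le k}$ be a real martingale with $|X_i-X_{i-1}|\le b$ almost surely. Then for all $x>0$,
\[
 \p(|X_k-X_0|\ge x)\le2\exp\Big(-\frac{x^2}{2kb^2}\Big).
\]
\end{theorem}

\end{document}
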